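\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\TP}{\mathit{TP}}

\title{Queueing in Deep Mist:\\
Tight Bounds against a Non-Clairvoyant Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A queue often learns the work and profit of a packet only by processing it.
Cohen and Scalosub proved a strong lower bound for this setting against a
clairvoyant optimum. Their bound applies even to a policy that knows all arrival
times, so it leaves open how close an online algorithm can come to the best
policy that must also process packets to learn about them. We answer this
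question for packets that are revealed gradually, through any number of stages.
Arrivals are chosen by an oblivious adversary, and the content of each packet is
drawn independently from a distribution announced on its arrival. The benchmark
knows all arrivals and distributions in advance, but not the contents. For every
buffer size $B$ and maximum work $W\ge2$, the optimal randomized competitive
ratio is
\[
\Theta\!\left(\frac{\log W}{\log(1+\min\{B,\log W\})}\right).
\]
The upper bound does not depend on the range of profits, the size of bursts or
the number of stages, and the lower bound holds already for fully known packets.
Thus, against this benchmark, limited knowledge costs only a constant factor.
If $B\ge2$ and the unknown packets are i.i.d.\ and revealed by one processing
cycle, the same ratio is attainable without knowing their distribution. We also
give a centralized algorithm with a polylogarithmic ratio for arbitrary networks
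of such queues with at least $\lceil 8\log_2 W\rceil$ buffer slots per processor.
\end{abstract}

\section{Introduction}

Every network element has to decide which packets to keep in a finite buffer and
which packet to process next. The right decisions depend on how much work a
packet needs and on how much its delivery is worth. Often neither can be read
off the packet when it arrives. Cohen and Scalosub~\cite{CS} modeled this by
letting some packets remain unknown until their first processing cycle. For work
at most $W$, profit at most $V$, and at most $M$ unknown arrivals per cycle, they
proved a lower bound of $\Omega(\min\{VW,M\})$ and an upper bound of
$O(M\log W\log V)$ on the competitive ratio against a clairvoyant optimum.

Their lower bound hides rare good packets at random in a fixed arrival pattern.
It therefore applies to every policy that has to parse packets, including one
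that is told the whole pattern beforehand. It measures the advantage of seeing
inside packets. It does not tell a designer how far an online algorithm must
fall behind the best policy that has to parse as well. That is the question we
study.

We also go beyond a single parsing cycle. Nested encapsulation, one of the
motivating applications in~\cite{CS}, reveals a packet layer by layer. Suppose,
for example, that one cycle shows whether a packet belongs to a tunnel, and one
packet in ten does. Twenty more cycles show whether a tunneled packet carries
premium traffic, and again one in ten does. A premium packet is very profitable
but takes a thousand cycles to decrypt. The processor can now serve ordinary
traffic, or screen arrivals and gradually fill the buffer with tunneled packets,
or screen those in turn and collect premium ones. Each choice pays off for a
different length of the next gap in traffic. A partly screened packet also
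represents an investment that is lost if the packet is pushed out.

One might expect every additional layer to make the online problem harder. We
show that the optimal competitive ratio stays within a constant factor of its
value for fully known packets, however many layers there are.

\subsection{System Model}\label{sec:model}

The queue is that of~\cite{CS}. It has one processor and a buffer of $B\ge1$
slots. Each cycle consists of a \emph{transmission step}, in which finished
packets leave; an \emph{arrival step}, after which at most $B$ packets may be
held; and a \emph{processing step}, in which one held packet may be processed.
Packets may be served in any order, interrupted and resumed, or dropped.

Each packet $p$ has an arrival cycle $t_p$ and a \emph{profile}. A profile is a
finite rooted tree of depth between $1$ and $W$. Each internal node carries a
probability distribution on its children, and each leaf carries a nonnegative
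profit. The \emph{content} of $p$ is a root-to-leaf path drawn from these
distributions. Contents of different packets are independent. Each processing
step on $p$ reveals the next node of its path. When the leaf is reached, $p$ is
finished and earns the leaf's profit.

A known packet, or \emph{$K$-packet}, has a single path as its profile. A
\emph{$U$-packet} is revealed by its first cycle, so its profile branches only
at the root. These are the two kinds of packets in~\cite{CS}, with a
distribution attached to the second kind. General profiles also cover layered
parsing, noisy classification, and work that is known only at completion.

An input $\sigma$ is a finite sequence of arrival cycles and profiles, fixed in
advance. Any number of packets may arrive in a cycle. An \emph{online algorithm}
knows $B$ and $W$ and learns each profile on arrival. An \emph{offline policy}
knows all of $\sigma$ from the start. Both may randomize, and both learn contents
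only through their own processing. We write $\TP(A)$ for the expected total
profit, or \emph{throughput}, of $A$, and $\OPT$ for its supremum over offline
policies. Algorithm $A$ is \emph{$c$-competitive} if $\OPT\le c\cdot\TP(A)$ on
every input. On inputs of $K$-packets, $\OPT$ is the usual clairvoyant optimum.

For an integer $\beta\ge1$, we write $\OPT_\beta$ for the optimum over offline
policies with $\beta B$ slots and $\beta$ processing steps per cycle, several of
which may go to the same packet. Logarithms are binary unless a base is shown.
We assume $W\ge2$ and put
\[
\kappa=\min\{B,\log W\},\qquad R=\frac{\log W}{\log(1+\kappa)}\ \ge 1 .
\]
All constants in asymptotic notation are absolute.

\subsection{Related Work}

For known packets with uniform profits, Keslassy et al.~\cite{KKSS} gave an
optimal online algorithm. When both work and profit vary, Chuprikov et
al.~\cite{CNK} showed that several natural priority rules have a ratio linear in
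$W$ or $V$. Selecting a class of packets at random gives logarithmic factors
instead; the bound in~\cite{CS} for known packets is $O(\log W\log V)$. Azar and
Gilon~\cite{AG} proved a logarithmic lower bound for randomized scheduling with
deadlines, and a nearly logarithmic one for FIFO buffers. Our lower bound is in
the spirit of theirs.

Besides~\cite{CS}, limited knowledge in a bounded buffer appears in the work on
serving in the dark~\cite{ACG}, where all packets have unit work. Lindermayr et
al.~\cite{LSSS} study gradually revealed jobs, with flow time as the objective
and no buffer limit.

Our benchmark follows the convention of stochastic online scheduling~\cite{MUV}.
A profile is a finite bandit process in the sense of Gittins~\cite{Git}. When all
such processes are present at the start, constant-factor approximations are
known under a time budget~\cite{GM,GKMR}. From these works we take the idea of
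splitting an adaptive policy into independent policies for single packets, which
are then scaled down and rounded. We know of no earlier competitive bound for
such processes with adversarial arrivals and a bounded buffer.

Our prices follow Awerbuch, Azar and Plotkin~\cite{AAP} and Buchbinder and
Naor~\cite{BN}. Without push-out, ratios obtained this way depend on the range
of profits, and must do so~\cite{EFKN}. With free disposal~\cite{FKMMP},
Tr\"obst and Udwani~\cite{TU} obtained a ratio logarithmic in the number of
resources per request for fractional hypergraph matching. Our
Lemma~\ref{lem:price} is a non-uniform relative of their result. For networks,
the bounded-buffer throughput model is due to Aiello et al.~\cite{AKOR}. Pricing
over space and time with truncated lifetimes is used for grids in~\cite{EMP},
and random delays go back to~\cite{LMR}.

\subsection{Our Contribution}

Our main result is an $O(R)$-competitive algorithm for independent packets with
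arbitrary announced profiles, for all $B$ and $W$ (Theorem~\ref{thm:main}).
Section~\ref{sec:lower} shows that this is optimal, already for known packets.
The ratio is thus $\Theta(\log W)$ for buffers of constant size and
$\Theta(\log W/\log\log W)$ for $B\ge\log W$. Section~\ref{sec:concepts} explains
the ideas behind the algorithm, and Section~\ref{sec:alg} presents it.

Section~\ref{sec:practical} returns to the single parsing cycle of~\cite{CS}. If
$B\ge2$ and the $U$-packets are i.i.d., as in the lower bound and the simulations
there, then ratio $O(R)$ is attainable with no knowledge of their distribution.

Section~\ref{sec:net} takes up the question in~\cite{CS} about other networking
environments. For any network whose buffers have at least
$\lceil8\log W\rceil$ slots per processor, we give a centralized algorithm with a
polylogarithmic ratio. Here processing may also reveal a packet's route.

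All these guarantees are against offline policies that do not see contents.
They make no claim about the clairvoyant ratio on inputs with unknown packets.

\section{Lower Bound}\label{sec:lower}

The hard input offers packets at many scales of work and then pauses for a
random time. The algorithm must divide its buffer before it knows which scale
fits the pause.

\begin{theorem}\label{thm:lower}
Every randomized online algorithm has competitive ratio at least $R/12$, even if
all packets are known and have profits in $\{1,\dots,W\}$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil4\min\{B,1+\log W\}\rceil$ and
$m=\lfloor\log_\lambda W\rfloor$. Since $\lambda\le4\kappa+5\le(1+\kappa)^4$, we
have $m+1\ge R/4$. We prove a lower bound of $(m+1)/3$ by Yao's
method~\cite{Yao}, and may assume $m\ge1$.

For $1\le i\le m$, a packet of type $i$ has work $\lambda^i$ and profit $2^i$.
The input consists of independent iterations. In the first cycle of an
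iteration, $B$ packets of every type arrive. The iteration lasts $B\lambda^J$
cycles, where $J\in\{1,\dots,m\}$ and $\Pr[J\ge i]=2^{1-i}$. An offline policy
that takes the packets of type $J$ earns $B\,\E[2^J]=B(m+1)$ per iteration in
expectation.

Credit the online algorithm with $(2/\lambda)^i$ for every cycle it spends on a
packet of type $i$. Its profit is at most its credit. Condition on the at most
$B$ packets it holds after the first arrival step of an iteration. They are
independent of $J$.

A held packet of type $i$ collects expected credit at most $2^i\cdot2^{1-i}=2$
on the event $J\ge i$. These events contribute at most $2B$ in total.

We bound the credit of packets whose type exceeds $J$ in two ways. Together they
collect at most $B\lambda^J(2/\lambda)^{J+1}$, which has expectation
$2B(m+1)/\lambda$. Also, a single packet of type $i$ collects on the event $J<i$
an expected credit of at most
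\[
\sum_{j<i}2^{-j}B\lambda^j(2/\lambda)^i\le\frac{4B}{\lambda},
\]
which gives a total of $4B^2/\lambda$. As $\lambda\ge4\min\{B,m+1\}$, one of the
two totals is at most $B$.

The expected credit is therefore at most $3B$ per iteration, plus $B2^m$ after
the last one. The claim follows as the number of iterations grows.
\end{proof}

\section{Algorithmic Concepts}\label{sec:concepts}

\paragraph{Plan each packet separately.}
A \emph{stopping rule} decides, from the nodes of a packet revealed so far,
whether the packet should get another cycle. From the point of view of one
packet, every policy is a randomized stopping rule. We choose such a rule when
the packet arrives, and reserve the resources it needs in expectation.

\paragraph{Keep one clock per scale of work.}
We divide amounts of work into $k=O(R)$ levels. Each level collects reservations
during one period and serves them by the end of the next. Periods are measured
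on the level's own clock, which advances when the level is among those with the
most value per unit of work. A benchmark packet then either occupies a slot at
the end of a period, or uses the processor while our clocks are serving
comparable value.

\paragraph{Price and cancel.}
Each reservation raises prices. Reservations that have been overtaken by many
later ones are cancelled. This removes all dependence on the range of profits.

\paragraph{Share the reward unevenly.}
A packet may need all $k$ levels, and a cancellation at any one of them forfeits
its whole reward. If each level is assigned a $1/k$ share of the reward,
protecting the packet takes a factor of about $\log k$ more space. For large
buffers this would raise the ratio to $\log W$. We instead offer several
\emph{classes} at every level. A higher class asks for a smaller share and has
less room. This works because the benchmark's buffer is itself divided among the
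levels: at any time, its share of space at a level tells us which share of the
reward that level should get.

\paragraph{Sample.}
The reservations overbook the buffer by a factor of $O(k)$. We carry out a random
$\Theta(1/k)$ fraction of them. This is the only step that loses more than a
constant factor.

\section{A Competitive Algorithm}\label{sec:alg}

\subsection{High-level Description}

Our algorithm, Reserve and Sample ($\RS$), has two parts. The first maintains
reservations, prices and clocks. It is deterministic and sees only arrival cycles
and profiles. The second samples reserved packets and runs them in the actual
queue. It has no effect on the first part. The parameters are
\[
\rho=\max\{2,\lfloor\kappa^{1/4}\rfloor\},\quad
k=\lceil\log_\rho W\rceil,\quad
H=\lceil\log k\rceil+1,\quad
N=H^3,\quad
Q=\lceil B/\rho^2\rceil ,
\]
and the sampling probability is $\gamma=1/(Ck)$ for a sufficiently large absolute
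constant $C$. Note that $k=O(R)$. The \emph{levels} are $1,\dots,k$. We put
$a_0=0$ and $a_\ell=\rho^\ell$ for $\ell\ge1$.

\subsection{A General Reservation Mechanism}\label{sec:price}

Consider a collection of resources. Resource $e$ has a \emph{weight} $b_e>0$, a
\emph{share} $\theta_e\in(0,1]$, and a \emph{price} $c_e$, initially $0$. Each
arriving packet offers a set of \emph{plans}. A plan has a reward $r\ge0$, a
finite set $S$ of resources, and demands $q_e\ge0$ for $e\in S$. It is
\emph{legal} if
\[
q_e\le b_e\ \text{ for all }e\in S
\qquad\text{and}\qquad
\sum_{e\in S}\theta_e\le1 .
\]
Its \emph{cost} is $\sum_{e\in S}q_ec_e$, at the prices in force just before the
packet is handled.

\begin{algorithm}[ht]
\caption{Reserve$(p)$}
\begin{algorithmic}[1]
\State find a legal plan of $p$ that maximizes reward minus cost
\If{the maximum is positive}
  \State \emph{reserve} $p$ with this plan
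  \State $c_e\gets(1+q_e/b_e)\,c_e+\theta_er/b_e$ for every $e\in S$
  \For{every earlier reserved packet $p'$ and every resource $e$ of its plan}
    \If{the packets reserved after $p'$ demand more than
        $b_e\log(4/\theta_e)$ of $e$ in total}
      \State \emph{cancel} $p'$
    \EndIf
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule. Cancelled packets still count as reserved, and
prices never decrease. Let $\Gamma$ be the total reward of all reserved packets,
and let $\Psi=\sum_eb_ec_e$ at the final prices.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(a)] After every call to Reserve, the uncancelled reserved packets demand
at most $b_e\log(8/\theta_e)$ of each resource $e$.
\item[(b)] $\Psi\le2\Gamma$.
\item[(c)] The reserved packets that are never cancelled have total reward at
least $\Gamma/2$.
\item[(d)] For any choice of one legal plan per packet, the total reward is at
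most $\Gamma$ plus the total cost.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The oldest uncancelled packet using $e$ demands at most $b_e$, and the later
ones together demand at most $b_e\log(4/\theta_e)$.

(b) A reservation increases $\sum_eb_ec_e$ by its cost plus
$r\sum_{e\in S}\theta_e$. Each of these is at most $r$.

(c) The final value of $b_ec_e$ is a sum of one term for each reserved packet
using $e$. That term is $\theta_er$ times the product of $1+q_e/b_e$ over the
later reservations of $e$. Since $1+x\ge2^x$ on $[0,1]$, a packet cancelled
because of $e$ has a term of at least $4r$. So the cancelled reward is at most
$\Psi/4\le\Gamma/2$.

(d) For every packet, the reward minus the cost of any legal plan is at most the
reward reserved for that packet, taken as $0$ if it is not reserved.
\end{proof}

\subsection{The $\RS$ Algorithm}

\paragraph{Periods and resources.}
Each level divides the cycles into consecutive \emph{periods}. A period $P$ has
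one resource $(P,h)$ for each \emph{class} $h\in\{1,\dots,H\}$, with weight and
share
\[
b_h=\frac{32B}{h^3},\qquad\theta_h=2^{-h-1}.
\]

\paragraph{Plans.}
A plan for $p$ consists of a randomized stopping rule, levels
$\ell_1<\dots<\ell_m$, and classes $h_1,\dots,h_m$, where $m\ge0$. Put
$\ell_0=0$. Let $\tau\ge0$ be the number of cycles that the rule gives to $p$. We
require $\tau\le a_{\ell_m}$ with probability one. The reward is the expected
profit under the rule. For each $i$ the plan demands
\[
q_i=\Pr[\tau>a_{\ell_{i-1}}]
\]
of the resource $(P_i,h_i)$, where $P_i$ is the period of level $\ell_i$ that
contains $t_p$. A best legal plan exists and can be found by linear programming
(Section~\ref{sec:practical}). An unfinished packet that has received $x$ cycles
is \emph{at level} $\ell_i$ if $a_{\ell_{i-1}}\le x<a_{\ell_i}$.

\paragraph{Clocks.}
The \emph{urgency} of level $\ell$ in cycle $t$ is
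\[
\delta_\ell(t)=\rho^{-\ell}\sum_{h=1}^Hb_h\,c_{(P,h)},
\]
where $P$ is its current period and prices are taken after the arrival step. The
$\min\{N,k\}$ most urgent levels \emph{tick} in cycle $t$. Ties favor the level
that ticked least recently.

A period of level $\ell$ ends with the cycle of its
$4Q(\rho+\dots+\rho^\ell)$-th tick, so it has at most $8Q\rho^\ell$ ticks. Its
ticks are divided, in order, into \emph{windows} of types $1,\dots,\ell$. The
window of type $g$ has $4Q\rho^g$ ticks, which are dealt cyclically to $Q$
\emph{lanes}. A tick of lane $j$ in a window of type $g$ \emph{calls} the pair
$(g,j)$.

Every period ends. Indeed, after the last arrival new periods have urgency zero,
and periods of positive urgency take precedence until all of them have ended.
From then on the levels tick in rotation.

\paragraph{Deadlines.}
Consider all periods, of any level, that begin after cycle $t_p$. Among their
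windows of type $g$, let $J_g(p)$ be one that ends first, and let $d_g(p)$ be its
last cycle. The algorithm recognizes this cycle when it comes. Two properties
follow directly from the order of the windows in a period.
\begin{enumerate}
\item[(D1)] $d_g(p)$ is no later than the end of the level-$g$ period that
follows the one containing $t_p$.
\item[(D2)] If $g'<g$, then $d_{g'}(p)$ precedes the first tick of $J_g(p)$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{$\RS$: in every cycle $t$, after transmission}
\begin{algorithmic}[1]
\Statex \emph{Arrival step:}
\For{each arriving packet $p$}
  \State Reserve$(p)$, and drop all cancelled packets from the buffer
  \If{$p$ was reserved}
    \State make $p$ a \emph{candidate} with probability $\gamma$
    \State draw a deterministic rule from its plan, and a uniformly random lane
    \State accept $p$ if it is a candidate, its rule asks for a cycle, and a slot is free
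  \EndIf
\EndFor
\Statex \emph{Processing step:}
\State a held packet is \emph{eligible} if the pair (its level, its lane) is called in cycle $t$
\State process an eligible packet of lowest level, if there is one
\State drop that packet if it is unfinished and its rule stops
\State drop as \emph{late} each packet $p$ at a level $\le g$ with $t=d_g(p)$, for a level $g$ of its plan
\end{algorithmic}
\end{algorithm}

All random choices of the algorithm are independent.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
For all $B\ge1$, $W\ge2$ and $\beta\ge1$, and every input of independent packets
with announced profiles,
\[
\OPT_\beta\le O(\beta^2R)\cdot\TP(\RS).
\]
In particular, $\RS$ is $O(R)$-competitive.
\end{theorem}

The proof is in Appendix~\ref{app:main}. With Theorem~\ref{thm:lower} it gives
the following.

\begin{corollary}
In the model of Section~\ref{sec:model}, the optimal randomized competitive ratio
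is $\Theta(R)$, both for arbitrary profiles and for inputs of known packets only.
\end{corollary}

\section{Practical Implementation}\label{sec:practical}

\paragraph{Finding a plan.}
For an internal node $n$ of a profile, let $x_n$ be the probability that the rule
processes the packet at $n$, given that the content passes through $n$. These
numbers lie in $[0,1]$ and do not increase along any path. Conversely, any such
numbers are realized by drawing $\zeta$ uniformly from $[0,1)$ and continuing at
$n$ when $\zeta<x_n$. The reward and the probabilities $\Pr[\tau>a]$ are linear
in $x$. For fixed levels and classes, the best legal plan is therefore the
solution of a linear program.

There are $2^k$ sets of levels. In a legal plan the positive integers $2^{H-h_i}$
sum to at most $2^{H+1}\le8k$, so there are at most $2^{8k}$ sequences of classes.
As $2^k\le2W$, it suffices to solve $W^{O(1)}$ linear programs per packet.

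\paragraph{Unknown distributions.}
The profiles cannot be withheld in general. If the benchmark knows them and the
algorithm does not, then single-path profiles give back the lower bound
of~\cite{CS}. They are not needed, however, for identically distributed
$U$-packets.

Let $B\ge2$ and $B'=\lfloor B/2\rfloor$. Set aside $B'$ slots as a \emph{parsing
area}, which accepts a $U$-packet whenever it has room. In every odd cycle, parse
the oldest packet there. Use $B'$ other slots and the even cycles to run $\RS$
with buffer size $B'$. For $\RS$, cycles $2j-1$ and $2j$ count as one cycle; this
is possible because $\RS$ handles arrivals one at a time.

All $K$-packets go directly to $\RS$. A packet parsed in cycle $2j-1$ leaves the
parsing area before the arrivals of cycle $2j$. It is presented to $\RS$ as a
$K$-packet with its original work and profit, and its redundant first step is
simulated by idling. If parsing finished the packet, a dummy takes its place.

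\begin{theorem}\label{thm:free}
Let $B\ge2$. Suppose every packet is a $K$-packet or a $U$-packet, and the
work--profit pairs of the $U$-packets are i.i.d. The algorithm above, which is
not told their distribution, is $O(R)$-competitive against offline policies that
know it.
\end{theorem}

The proof is in Appendix~\ref{app:free}. There is no additive learning cost.

\section{Networks of Queues}\label{sec:net}

A \emph{network} is a finite set of buffers. Buffer $F$ has $B_F$ slots and its
own $d_F\ge1$ processors, which may represent cores, accelerators or outgoing
links. A profile is now a finite decision tree of depth at most $W$. Each
internal node is located at a buffer and offers finitely many \emph{actions}. An
action names a processor of that buffer and a distribution on the node's
children. Outcomes of actions are independent.

In a cycle, each processor performs at most one action and each packet undergoes
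at most one. A packet that reaches a leaf earns its profit. Otherwise it enters
the buffer of its new node in the next arrival step, ahead of external arrivals,
or is dropped. Online algorithms and offline policies control the whole network,
and have the same information as before. Put
\[
\Lambda=\min_F\lfloor B_F/d_F\rfloor,\qquad
n=\Big\lceil\sum_FB_F/\Lambda\Big\rceil .
\]
For equal buffers with one processor each, $n$ is the number of buffers.

\begin{theorem}\label{thm:net}
If $\Lambda\ge8\log W$, there is a centralized randomized online algorithm with
competitive ratio $O(\log W\cdot\log(nW))$ for independent packets with announced
profiles.
\end{theorem}

The algorithm uses the mechanism of Section~\ref{sec:price} with a single common
clock. It is described and analyzed in Appendix~\ref{app:net}.

\section{Conclusions and Future Work}

For independent packets with announced profiles, we have determined the optimal
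competitive ratio of a bounded queue against a non-clairvoyant optimum, up to a
constant factor and for every buffer size. Gradual revelation does not change its
order of magnitude. Our constants are large, and we have not evaluated the
algorithm experimentally.

Three questions remain open. (i)~What can be guaranteed when contents are
correlated, as they are within a flow? (ii)~Does Theorem~\ref{thm:free} extend to
identically distributed packets with many stages? (iii)~Is the second logarithm
in Theorem~\ref{thm:net} necessary?

\appendix

\section{Preliminaries}

We use the Chernoff bound in the following form. If $Y$ is a sum of independent
$[0,1]$-valued variables and $\E Y\le\nu$, then for every $x>0$,
\begin{equation}\label{eq:chernoff}
\Pr[Y\ge x]\le(3\nu/x)^x .
\end{equation}

Define
\[
G=\min\Big\{H^3,\ \sum_{h\ge1}h^3\min\{1,B2^{1-h}\}\Big\}.
\]
The parameters of $\RS$ satisfy
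\begin{equation}\label{eq:params}
\rho^2Q\le5B,\qquad G=O(\rho),\qquad N^3\rho^6=O(k^2).
\end{equation}
The first bound follows from $\rho^2\le4B$. For the second, the two terms in the
minimum are $O((\log W)^{1/4})$ and $O(\log^4(2B))=O(B^{1/4})$, so
$G=O(\kappa^{1/4})$. The third is clear if $\rho=2$. Otherwise
$\rho^4\le\log W\le k\log\rho$, so $\rho^6=O(k^{12/7})$, while
$N^3=H^9=O(k^{2/7})$.

Finally, $h^3\le2^{h+2}$ for all integers $h\ge1$, which means that
\begin{equation}\label{eq:weight}
4B2^{1-h}\le b_h .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix the input. Reservations, cancellations, prices, ticks and deadlines are then
deterministic. We first compare $\Gamma$ with the benchmark, and then with the
throughput of $\RS$.

\begin{lemma}\label{lem:compare}
$\OPT_\beta=O(\beta^2)\cdot\Gamma$.
\end{lemma}

\begin{proof}
Fix an offline policy $A$ with $\beta B$ slots and $\beta$ steps per cycle. In
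this proof, a packet is \emph{held in cycle $t$} if it is in the buffer of $A$
after the arrival step of $t$. We derive from $A$ a legal plan for every packet
and bound the total cost of these plans.

\medskip\noindent\emph{Step 1: stopping rules.}
Mark each packet with probability $1/\beta$, independently of everything else. In
every cycle, the expected number of marked packets held is at most $B$, and the
expected number of steps on marked packets is at most $1$.

Let $\tau_p$ be the number of steps that $A$ gives to $p$ if $p$ is marked, and
$0$ otherwise. Fix the marks, the coins of $A$, and the contents of all other
packets. Whether $p$ receives step $x+1$ then depends only on the nodes revealed
by its first $x$ steps. What we fixed is independent of the content of $p$, so
$\tau_p$ is given by a randomized stopping rule. The rewards of these rules sum
to $\TP(A)/\beta$.

\medskip\noindent\emph{Step 2: levels and labels.}
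Fix $p$ and put $s_g=\Pr[\tau_p>a_{g-1}]$ for $1\le g\le k+1$. This sequence is
nonincreasing, and $s_{k+1}=0$. Start with $\ell_0=0$. As long as
$q_i:=s_{\ell_{i-1}+1}$ is positive, let $\ell_i$ be the largest $g$ with
$s_g>q_i/2$. This gives levels $\ell_1<\dots<\ell_m\le k$ with
$\tau_p\le a_{\ell_m}$ almost surely. The $q_i$ are the demands of the plan, and
$q_{i+1}\le q_i/2$.

Using auxiliary randomness to split atoms, choose pairwise disjoint events
\[
E_i\subseteq\{\tau_p>a_{\ell_i-1}\}\quad\text{with}\quad\Pr[E_i]=q_i/4 .
\]
They can be chosen in decreasing order of $i$. The event on the right has
probability $s_{\ell_i}>q_i/2$, and the events already chosen have total
probability $\sum_{j>i}q_j/4\le q_i/4$.

On $E_i$ we say that $p$ has \emph{label} $\ell_i$. A packet has at most one
label. A packet with label $\ell$ is marked, is held in its arrival cycle, and
receives at least $\rho^{\ell-1}$ steps from $A$.

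\medskip\noindent\emph{Step 3: classes.}
Let $z_\ell(t)$ be the expected number of packets with label $\ell$ held in cycle
$t$. By Step~1,
\begin{equation}\label{eq:share}
\sum_{\ell=1}^kz_\ell(t)\le B .
\end{equation}
Let $h(\ell,t)$ be the largest $h\in\{1,\dots,H\}$ with $z_\ell(t)\le B2^{1-h}$.
In the plan for $p$, take $h_i=h(\ell_i,t_p)$.

This plan is legal. First, $q_i\le4z_{\ell_i}(t_p)\le b_{h_i}$ by
\eqref{eq:weight}. Second, if $h_i<H$ then $2^{-h_i}<z_{\ell_i}(t_p)/B$, and if
$h_i=H$ then $2^{-h_i}\le1/(2k)$. By \eqref{eq:share},
$\sum_i\theta_{h_i}\le\frac12(1+\frac12)<1$.

Call $p$ an \emph{$(\ell,h)$-packet} if it has label $\ell$ and $h(\ell,t_p)=h$.
For every cycle $t$,
\begin{equation}\label{eq:key}
\E\big[\text{number of $(\ell,h)$-packets held in cycle $t$}\big]\le B2^{1-h}.
\end{equation}
To see this, let $t'\le t$ be the last cycle with $h(\ell,t')=h$. If there is
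none, the number is zero. Otherwise every $(\ell,h)$-packet held in cycle $t$
arrived by $t'$, and so was held in cycle $t'$. The expectation is thus at most
$z_\ell(t')\le B2^{1-h}$.

\medskip\noindent\emph{Step 4: cost.}
For an $(\ell,h)$-packet $p$, let $P(p)$ be the level-$\ell$ period containing
$t_p$, and let $c(p)$ be the price of $(P(p),h)$ just before $p$ is handled. Put
$c(p)=0$ if $p$ has no label. Since $q_i=4\Pr[E_i]$, the total cost of the plans
is $4\,\E\sum_pc(p)$. We split the labelled packets into two groups.

The first group consists of those held in the last cycle of $P(p)$. By
\eqref{eq:key} and \eqref{eq:weight}, their contribution on a resource $(P,h)$ is
at most $b_h$ times its final price. They contribute at most $\Psi$ in total.

Every other $(\ell,h)$-packet $p$ receives all its steps in cycles $t\in P(p)$
with $t\ge t_p$. In each such cycle $c(p)\le\rho^\ell\delta_\ell(t)/b_h$, because
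prices do not decrease. There are at least $\rho^{\ell-1}$ steps, so $c(p)$ is
covered by charging
\[
\frac{\rho\,\delta_\ell(t)}{b_h}=\frac{\rho}{32B}\,h^3\delta_\ell(t)
\]
to each step, where $t$ is the cycle of the step.

Let $\pi_{\ell,h}(t)$ be the expected number of steps on $(\ell,h)$-packets in
cycle $t$. Step~1 gives $\sum_{\ell,h}\pi_{\ell,h}(t)\le1$, and \eqref{eq:key}
gives $\pi_{\ell,h}(t)\le\beta B2^{1-h}$. Hence
$\sum_hh^3\pi_{\ell,h}(t)\le\beta G$ for every $\ell$.

Let $\Delta(t)$ be the sum of the urgencies of the levels that tick in cycle $t$.
A level that does not tick has urgency at most $\Delta(t)/N$, and $h^3\le N$.
Treating ticking and other levels separately, we get
\[
\sum_{\ell,h}h^3\pi_{\ell,h}(t)\,\delta_\ell(t)\le(\beta G+1)\,\Delta(t).
\]
A period $P$ of level $\ell$ has at most $8Q\rho^\ell$ ticks. Its urgency never
exceeds $\rho^{-\ell}\sum_hb_hc_{(P,h)}$ at the final prices. So
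$\sum_t\Delta(t)\le8Q\Psi$, and by \eqref{eq:params} the second group contributes
at most
\[
4\cdot\frac{\rho}{32B}\,(\beta G+1)\cdot8Q\Psi=O(\beta)\cdot\Psi .
\]

Parts (b) and (d) of Lemma~\ref{lem:price} now give
$\TP(A)/\beta\le\Gamma+O(\beta)\Psi=O(\beta)\Gamma$.
\end{proof}

\begin{lemma}\label{lem:run}
If $C$ is a sufficiently large absolute constant, then
$\TP(\RS)\ge\gamma\Gamma/4$.
\end{lemma}

\begin{proof}
For a reserved packet $p$, let $\omega_p$ consist of its content, its candidacy,
its deterministic rule and its lane. The $\omega_p$ are independent. In this
proof $\tau_p$ is the number of cycles that this rule requests on this content.

At a given moment of cycle $t$, say that $p$ \emph{claims} the level $g=\ell_i$
of its plan if $p$ is already reserved and not yet cancelled, $t\le d_g(p)$, $p$
is a candidate, and $\tau_p>a_{\ell_{i-1}}$. This event depends only on
$\omega_p$, and not on the lane. Every packet that $\RS$ holds at level $g$
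claims $g$.

By (D1), a packet claiming $g$ arrived in the current or the previous period of
level $g$. By Lemma~\ref{lem:price}(a), the expected number of packets claiming
$g$ at any moment between calls to Reserve is therefore at most
\[
2\gamma\sum_{h\ge1}(h+4)\frac{32B}{h^3}\ \le\ 414\gamma B\ =:\ \mu .
\]

Fix a reserved packet $p$ that is never cancelled. Condition on a value of
$\omega_p$ for which $p$ is a candidate and $\tau_p\ge1$. Then $p$ receives all
$\tau_p$ cycles unless it meets a full buffer or is dropped as late.

A full buffer requires at least $B$ claims by other packets. By Markov's
inequality this has probability at most $k\mu/B=414/C\le1/4$.

Suppose $p$ is dropped as late at $d_g(p)$. It passed the checks for the earlier
levels of its plan, so by (D2) it is at level $g$ throughout $J_g(p)$. Let $T$ be
the set of $4\rho^g$ cycles in which this window calls the lane of $p$. Under our
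conditioning, $T$ is fixed. Packet $p$ is eligible in all cycles of $T$ and is
processed in fewer than $\rho^g$ of them. So in at least $3\rho^g$ cycles of $T$,
another packet is processed at a level of at most $g$.

For a reserved packet $u\ne p$, count the cycles of $T$ in whose processing step
$u$ claims a level $g'$ such that ($g'$, lane of $u$) is called. Let $X_u$ be the
minimum of this count and $\rho^g$. Packet $u$ receives at most $\rho^g$ cycles in
all at levels up to $g$. Hence lateness at $d_g(p)$ implies
$\sum_uX_u\ge3\rho^g$.

Each $X_u$ depends only on $\omega_u$, so the $X_u$ are independent. At most $N$
pairs are called per cycle and lanes are uniform, so
\[
\E\sum_u\frac{X_u}{\rho^g}\ \le\ \frac{4N\mu}{Q}\ \le\
\frac{1656\,N\rho^2}{Ck}\ =:\ \nu .
\]
By \eqref{eq:chernoff} with $x=3$, lateness at $d_g(p)$ has probability at most
$\nu^3$. By \eqref{eq:params}, the sum over the at most $k$ levels of the plan is
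at most $k\nu^3=O(C^{-3})$, which is at most $1/4$ for large $C$.

Thus $p$ is served in full with probability at least $1/2$ for every such value
of $\omega_p$. Its expected profit is at least $\gamma/2$ times its reward.
Lemma~\ref{lem:price}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:compare} and~\ref{lem:run},
$\OPT_\beta\le O(\beta^2)\cdot4Ck\cdot\TP(\RS)$, and $k=O(R)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $\sigma'$ be the input presented to $\RS$. It consists of $K$-packets and is
random, but it does not depend on the coins of $\RS$. The algorithm earns at
least what $\RS$ earns on $\sigma'$. Replacing $B$ by $B'$ changes $R$ by a
constant factor. By Theorem~\ref{thm:main} it suffices to show that, for every
offline policy $A$ on the original input,
\begin{equation}\label{eq:free}
\E\,\OPT_{18}(\sigma')\ge\TP(A)/10 ,
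\end{equation}
where $\OPT_{18}$ has $18B'$ slots.

Divide time into blocks of $2B'$ cycles, and let $n_i$ be the number of
$U$-packets arriving in block $i$. The times at which the algorithm parses do not
depend on contents. It parses at least $\min\{n_i,B'\}$ packets in blocks $i$ and
$i+1$. Indeed, a packet in the parsing area is parsed within $2B'$ cycles, and
either all $n_i$ packets enter the area or the area is full at some time in
block~$i$.

Call a packet \emph{used} if $A$ ever processes it. A used packet is processed in
its arrival block or is held in that block's last cycle. So at most
$2B'+B\le5B'$ used packets arrive in any block. Number the used $U$-packets of
block $i$ in the order in which $A$ first processes them. Contents are i.i.d.\
and unseen until then, so we may generate the run of $A$ by giving the $j$-th of
these packets the content $\xi_{i,j}$, from an i.i.d.\ array indexed by
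$j\le\min\{n_i,5B'\}$.

Split the pairs $(i,j)$ into ten groups, by the parity of $i$ and the value of
$\lceil j/B'\rceil$. Some group, together with the $K$-packets, accounts for at
least a tenth of $\TP(A)$. Fix this group. It has at most $\min\{n_i,B'\}$ pairs
for each block $i$ of its parity. Assign these pairs to distinct packets that the
algorithm parses in blocks $i$ and $i+1$. Couple the two runs by giving each
assigned packet the content $\xi_{i,j}$ of its pair, and all other packets of the
algorithm fresh contents. This leaves the distribution of $\sigma'$ unchanged.
Every used $U$-packet of the group now has an identical copy in $\sigma'$, which
arrives in the same block or the next.

Consider the following schedule for $\sigma'$. Accept these copies and the used
$K$-packets, replay the processing that $A$ gives them with a delay of two blocks,
and release each after its last step. Every packet arrives before its replay
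starts, and there are at most two steps per cycle of $\sigma'$. In block $i$, the
schedule holds at most $15B'$ packets whose originals arrive in blocks $i-2$,
$i-1$ and $i$. The originals of all other held packets were in the buffer of $A$
two blocks earlier, so there are at most $B\le3B'$ of them.

For every outcome, then, the schedule fits in $18B'$ slots. Since $\sigma'$
consists of known packets, the profit of the schedule is at most
$\OPT_{18}(\sigma')$. Taking expectations proves \eqref{eq:free}. \qed

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Draw in advance an independent outcome for every action at every node of every
packet. Divide time into \emph{rounds} of $\Lambda$ cycles.

\paragraph{Plans.}
Consider a packet that arrives in round $x_0$. On arrival and after each action,
a deterministic plan uses the outcomes so far either to drop the packet or to
name its next action and a round for it. These rounds are strictly increasing and
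lie in $\{x_0+1,\dots,x_0+3nW\}$. A plan is a distribution over deterministic
plans, and its reward is its expected profit.

A \emph{visit} is the stay of a packet in a buffer that precedes one action. It
\emph{spans} all rounds from that of the previous action (or arrival) to that of
this action, inclusive.

For each round $i$ there is a resource $(u,i)$ of weight $\Lambda$ for every
processor $u$, and a resource $(F,i)$ of weight $B_F$ for every buffer $F$. The
demand on $(u,i)$ is the probability of an action on $u$ in round $i$. The demand
on $(F,i)$ is the probability that some visit to $F$ spans round $i$. The set $S$
consists of all resources of rounds $x_0,\dots,x_0+3nW$. There are at most $n$
processors and at most $n$ buffers, so $|S|\le8n^2W$. Give every resource the
share $\theta=1/(8n^2W)$. Then all plans are legal. Put
$L=\log(8/\theta)=O(\log(nW))$.

\paragraph{The algorithm.}
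Run Reserve on every arrival. A reserved packet becomes a candidate with
probability $1/(6L)$ and draws a deterministic plan. Only candidates are
admitted, and they follow their plans. After the first arrival step of a round,
each processor takes up to $\Lambda$ of the packets that request it in this round
and serves them during the round. The other requesting packets are dropped. A
packet is also dropped if it is cancelled or meets a full buffer.

Every candidate has an intended trajectory, determined by its own plan and
outcomes. Fix a moment and a resource $e$. By Lemma~\ref{lem:price}(a), the
number of uncancelled candidates whose trajectory uses $e$ is a sum of independent
indicators with mean at most $b_e/6$. By \eqref{eq:chernoff}, it reaches $b_e$
with probability at most $2^{-b_e}\le2^{-\Lambda}$.

Condition on the trajectory of a candidate that is never cancelled. It can fail
only if the other packets reach such a threshold at its arrival, at one of its at
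most $W$ requests, or when it enters a buffer. Each entry takes place at one of
$\Lambda$ possible moments. The probability of failure is therefore at most
\[
\big(1+W(1+\Lambda)\big)2^{-\Lambda}\le3W\Lambda\,2^{-\Lambda}\le\tfrac12,
\]
using $\Lambda\ge8\log W\ge8$. By Lemma~\ref{lem:price}(c), the throughput is at
least $\Gamma/(24L)$.

\paragraph{Comparison with an offline policy.}
Fix an offline policy $A$ and a packet. Let $x_1\le\dots\le x_\tau$ be the rounds
of the packet's actions under $A$. Given the coins of $A$ and the outcomes of all
other packets, the packet's outcomes so far determine whether it has a next
action, and if so which one and when. Draw $\eta$ uniformly from $[1,2]$ and $Z$
uniformly from $\{1,\dots,nW\}$, independently of all else. Put
$D_s=\lfloor\eta s\rfloor$, and perform action $s$ in round
\[
\min\{x_s,\,x_0+Z\}+D_s .
\]
These rounds are strictly increasing and lie in the permitted range. So this
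defines a plan, whose reward is the packet's expected profit under $A$. We show
that these plans together demand $O(b_e\log W)$ of every resource $e$.

Under $A$, a processor performs at most $\Lambda$ actions in a round. At most
$2B_F$ visits to $F$ span a given round $j$: at most $d_F\Lambda\le B_F$ of them
end in round $j$, and the others are in $F$ after the first arrival step of round
$j+1$.

Suppose that in the plan, action $s+1$ takes place in round $i$, or the visit
preceding it spans round $i$. Then $i=j+y$ for integers $j$ and $y$ with
$D_s\le y\le D_{s+1}\le2W$, where one of the following holds.
\begin{enumerate}
\item[(i)] Under $A$, that action takes place in round $j$, or respectively that
visit spans round $j$.
\item[(ii)] $j=x_0+Z$, and $A$ still holds the packet after the first arrival
step of round $j+1$.
\end{enumerate}

For fixed $s$ and $y$ we have $\Pr[D_s\le y\le D_{s+1}]\le15/(y+1)$. If $s=0$,
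the event forces $y\le2$ and the bound is trivial. If $s\ge1$, the event forces
$y+1\le5s$ and $\eta s\in[y-2,y+1)$, which has probability at most $3/s$. Hence
case~(i) contributes a demand of at most
\[
\sum_{y=0}^{2W}\frac{15}{y+1}\cdot2b_e=O(b_e\log W).
\]

In case~(ii) there are $2W+1$ possible values of $j$. For each of them $A$ holds
at most $n\Lambda$ packets, and each of these has $x_0+Z=j$ with probability at
most $1/(nW)$. This case contributes at most $3\Lambda\le3b_e$.

The total cost of the plans is therefore $O(\log W)\cdot\Psi$. Parts (b) and (d)
of Lemma~\ref{lem:price} give $\TP(A)=O(\log W)\cdot\Gamma$, so the competitive
ratio is $O(L\log W)$. \qed

\end{document}
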